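\documentclass[review]{elsarticle}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Fix}{\operatorname{Fix}}

\begin{document}

\begin{frontmatter}

\title{The exact size of the inertial step in Mann Halpern and viscosity algorithms on uniformly smooth spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tan, Zhou and Li studied inertial Mann Halpern and viscosity algorithms in Hilbert spaces, requiring the length $\xi_n$ of the inertial step to be $o(\nu_n)$, where $\nu_n$ is the anchor weight. We work in any uniformly smooth Banach space, with modulus of smoothness $\rho$, and with arbitrary Mann weights $\psi_n$. We replace $\xi_n$ in this requirement by the smaller quantity $\tau_n\rho(\xi_n/\tau_n)$, where $\tau_n=\psi_n(1-\psi_n)$. The inertial parameters may have any upper bound below $1$, and may reach $1$ if $\{\nu_n\}$ is regular. The inertial algorithm then converges strongly to the prescribed fixed point exactly when the non-inertial one does, and both do if $\nu_n=o(\tau_n)$. For regular monotone parameters, the new condition is also necessary, for every modulus of smoothness.
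\end{abstract}

\begin{keyword}
Halpern algorithm \sep Viscosity algorithm \sep Inertial algorithm \sep Modulus of smoothness \sep Strong convergence
\MSC[2020] 47H09 \sep 47J26 \sep 46B20
\end{keyword}

\end{frontmatter}

\section{Introduction-Preliminaries}

Let $X$ be a real Banach space with modulus of smoothness
\[
\rho(s)=\sup\left\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|=s\right\}.
\]
If $\dim X=1$, we put $\rho(s)=\sqrt{1+s^2}-1$, the modulus of Hilbert space. The space is uniformly smooth if $\rho(s)=o(s)$ as $s\to0$, and $q$-uniformly smooth, $1<q\le2$, if $\rho(s)=O(s^q)$. Let $C\subset X$ be nonempty, closed and convex. Our problem is to approximate in norm a point of the fixed point set $\Fix(T)$ of a nonexpansive (that is, $1$-Lipschitz) mapping $T:C\to C$.

Mann's algorithm need not converge in norm. Kim and Xu \cite{KX} therefore added Halpern's anchor $u\in C$ \cite{H} to it:
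\begin{equation}\label{kx}
x_{n+1}=\nu_nu+(1-\nu_n)\big(\psi_nx_n+(1-\psi_n)Tx_n\big).
\end{equation}
They proved strong convergence in uniformly smooth spaces when $\{\nu_n\}$ and $\{\psi_n\}$ are nonsummable null sequences of bounded variation. Suzuki \cite{Su} treated constant $\psi_n$, and Yao, Chen and Yao \cite{YCY} replaced $u$ by a contraction $f$, as in Moudafi's viscosity method \cite{Mo}. In 2020, Tan, Zhou and Li \cite{TZL} considered the inertial version
\begin{equation}\label{alg}
\left\{\begin{array}{l}
w_n=x_n+e_n,\qquad e_n=\delta_n(x_n-x_{n-1}),\\
y_n=\psi_nw_n+(1-\psi_n)Tw_n,\\
x_{n+1}=\nu_nf(x_n)+(1-\nu_n)y_n,\qquad n\ge0,
\end{array}\right.
\end{equation}
whose Halpern form is the case $f\equiv u$. They stated the following result.

\begin{theorem}[as stated in \cite{TZL}]\label{old}
Let $X$ be a Hilbert space, $\Fix(T)\ne\emptyset$ and $\psi_n,\nu_n\in(0,1)$. Suppose that
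\begin{enumerate}[(D1)]
\item $\nu_n\to0$ and $\sum_n\nu_n=\infty$;
\item $\|e_n\|=o(\nu_n)$.
\end{enumerate}
Then \eqref{alg} converges strongly to the point $p=P_{\Fix(T)}f(p)$.
\end{theorem}

Some restriction on $\psi_n$ is needed here. For $X=\mathbb R$, $T=0$, $f\equiv1$, $\delta_n=0$ and $\psi_n=1-\nu_n$, the iterates tend to $1/2$ (see \cite{Sa} for counterexamples to related non-inertial statements). The argument of \cite{TZL} applies when $\liminf\psi_n(1-\psi_n)>0$.

Condition (D2) makes the inertial step so small that it can be treated as an arbitrary error. Without an anchor, more is known in Hilbert spaces. Alvarez and Attouch \cite{AA} and Maing\'e \cite{M1} obtained weak convergence under the quadratic condition $\sum\delta_n\|x_n-x_{n-1}\|^2<\infty$, and no condition on the iterates is needed if $\delta_n$ is suitably small in terms of $\psi_n$ \cite{AC,MFP,CP}. For other strongly convergent inertial schemes in Hilbert spaces, see \cite{M2,SIO,GK}.

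We determine how large the inertial step in \eqref{alg} may be. The answer depends jointly on the geometry of $X$ and on $\tau_n:=\psi_n(1-\psi_n)$: a step of length $\xi$ costs $\tau_n\rho(\xi/\tau_n)$ rather than $\xi$. Theorem \ref{main} proves this in every uniformly smooth space and for all weights $\psi_n$. It contains Theorem \ref{old} in every case in which the latter is true for $\delta_n\equiv0$. Theorem \ref{exact} shows that the formula is exact for every modulus of smoothness.

From now on $\psi_n,\nu_n\in(0,1)$ and (D1) holds. For a finite interval $I$ of integers, put $\nu(I)=\sum_{n\in I}\nu_n$ and $\tau(I)=\sum_{n\in I}\tau_n$. In an estimate over intervals, $o(1)$ tends to $0$ as the left endpoint tends to infinity, uniformly over the intervals considered. We call a sequence $a_n\ge0$ \emph{negligible} if
\[
\sum_{n\in I}a_n\le o(1)\,(1+\nu(I)).
\]
Summable sequences and sequences that are $o(\nu_n)$ are negligible, and negligible sequences tend to $0$. We shall sometimes assume the regularity condition
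\begin{equation}\tag{R}
\sup_n\left(1/\nu_{n+1}-1/\nu_n\right)<\infty,
\end{equation}
which holds for $\nu_n=(n+2)^{-a}$, $0<a\le1$. We use the following standard facts; for the first two, see \cite{F} and \cite[Section 1.e]{LT}.
\begin{enumerate}[(1)]
\item $\rho$ is convex and $\sqrt{1+s^2}-1\le\rho(s)\le s$. Hence $\rho(s)/s$ is nondecreasing, and $s^2\le3\rho(s)$ for $s\le1$.
\item There is an absolute constant $L\ge1$ such that $\rho(t)/t^2\le L\rho(s)/s^2$ for $0<s\le t$.
\item If $X$ is uniformly smooth, the duality mapping $J=(\frac12\|\cdot\|^2)'$ is uniformly continuous on bounded sets.
\end{enumerate}

\begin{lemma}[Reich \cite{R}]\label{reich}
Let $X$ be uniformly smooth, $\Fix(T)\neq\emptyset$ and $u\in C$. As $t\downarrow0$, the solution of $z_t=tu+(1-t)Tz_t$ converges strongly to $Qu$, where $Q$ is the sunny nonexpansive retraction of $C$ onto $\Fix(T)$.
\end{lemma}

In a Hilbert space $Q=P_{\Fix(T)}$. Expanding $\|z_t-z\|^2$ gives $t\langle u-z_t,J(z-z_t)\rangle\le\|z-Tz\|\|z-z_t\|$ for $z\in C$. With fact (3), this yields the well-known consequence
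\begin{equation}\label{vi}
\limsup_k\,\langle u-Qu,J(z_k-Qu)\rangle\le0\quad\text{if $\{z_k\}\subset C$ is bounded and $z_k-Tz_k\to0$.}
\end{equation}

\begin{lemma}[Cominetti, Soto and Vaisman \cite{CSV}]\label{csv}
Let $T$ be a nonexpansive self-mapping of a convex set of diameter $d$ in a normed space. If $z_{j+1}=\psi_jz_j+(1-\psi_j)Tz_j$ for $k\le j<n$, then $\|z_n-Tz_n\|\le d/\sqrt{\pi\,\tau[k,n)}$.
\end{lemma}

\begin{lemma}\label{scalar}
Let $h_n\ge0$, $\limsup(h_{n+1}-h_n)\le0$ and $h,c,\theta>0$. Suppose that $h_{m'}\le h_m-c\,\nu[m,m')+o(1)$ whenever $\nu[m,m')\le\theta$ and $h_n>h$ on $[m,m']$. Then $\limsup h_n\le h$.
\end{lemma}

\begin{proof}
Cut a late interval on which $h_n>h$ into blocks of $\nu$-mass in $[\theta/2,\theta]$ and a last block of smaller mass. Each full block lowers $h_n$ by at least $c\theta/4$. So $h_n\le h$ infinitely often, and $h_{m'}\le h_m+o(1)$ whenever $h_n>h$ on $[m,m']$. It remains to note that $h_m\le h+o(1)$ if $h_{m-1}\le h$.
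\end{proof}

\begin{lemma}\label{breg}
Let $X$ be uniformly smooth, $\phi(x)=\sqrt{1+\|x\|^2}$ and $D(x,y)=\phi(x)-\phi(y)-\langle x-y,\phi'(y)\rangle$. There is an absolute constant $K$ such that, for all $x,y,w\in X$,
\[
0\le D(x,y)\le K\rho(\|x-y\|),\qquad D(x,y)\le2D(w,y)+K\rho(\|x-w\|).
\]
\end{lemma}

\begin{proof}
The function $\phi$ is convex and $1$-Lipschitz, so $D\ge0$. Let $\Delta=\phi(x+e)+\phi(x-e)-2\phi(x)$, $s=\|x\|>0$ and $t=\|e\|$. If $t\ge1$, then $\Delta\le2t\le5\rho(t)$. If $t\le1$, Taylor's formula for $\sqrt{1+s^2}$ and facts (1), (2) give
\[
\Delta\le2\min\{s,s^2\}\rho(t/s)+t^2\le(2L+3)\rho(t).
\]
Thus $\Delta\le K\rho(t)$ with $K=2L+3$, also for $x=0$ by continuity. The nonnegative function $D(\cdot,y)$ has the same second differences as $\phi$. Centering them at $y$ and at $w$ gives the two upper bounds.
\end{proof}

\section{Inertial Mann Halpern and viscosity algorithms in uniformly smooth spaces}

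We first prove the convergence theorem and then state in what sense it is exact. For a sequence generated by \eqref{alg}, put
\[
\beta_n=\max\{\|e_n\|,\|e_{n+1}\|\},\qquad \varepsilon_n=\tau_n\,\rho(\beta_n/\tau_n).
\]
By fact (1), $\rho(\beta_n)\le\varepsilon_n\le\beta_n$.

\begin{theorem}\label{main}
Let $C$ be a closed convex subset of a uniformly smooth Banach space, $T:C\to C$ a nonexpansive mapping with $\Fix(T)\ne\emptyset$, and $f:C\to C$ a contraction with constant $\alpha<1$. Let $p$ be the unique solution of $p=Qf(p)$. Let $\{x_n\}$ be generated by \eqref{alg}, with $x_{-1},x_0$ and all $w_n$ in $C$. Assume (D1) and one of the following conditions:
\begin{enumerate}[(E1)]
\item $0\le\delta_n\le\bar\delta<1$ and $\{\varepsilon_n\}$ is negligible;
\item $0\le\delta_n\le1$, $\varepsilon_n=o(\nu_n)$ and (R) holds;
\item $\delta_n\in\mathbb R$ and $\{\|e_n\|\}$ is negligible.
\end{enumerate}
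Let $\{\hat x_n\}$ be generated by \eqref{alg} with $\delta_n\equiv0$. Then $x_n\to p$ strongly if and only if $\hat x_n\to p$ strongly. If $\nu_n=o(\tau_n)$, both sequences converge strongly to $p$.
\end{theorem}

\begin{proof}
After a translation, $p=0$. If $\{\tilde x_n\}$ is a second sequence of the form \eqref{alg}, with inertial steps $\tilde e_n$, then
\begin{equation}\label{compare}
\|x_{n+1}-\tilde x_{n+1}\|\le(1-(1-\alpha)\nu_n)\|x_n-\tilde x_n\|+\|e_n\|+\|\tilde e_n\|.
\end{equation}
Under (E3), Lemma \ref{scalar} therefore gives $x_n-\hat x_n\to0$. Since $\{\hat x_n\}$ satisfies (E1), it suffices to prove that $x_n\to0$ under (E1) or (E2) in each of the following cases:
\begin{enumerate}[(a)]
\item $\nu_n=o(\tau_n)$;
\item some sequence $\{\tilde x_n\}$ as above satisfies (E1) or (E2) and tends to $0$.
\end{enumerate}
Under either of (E1), (E2), the sequence $\{\varepsilon_n\}$ is negligible, so $e_n\to0$. We consider only large $n$, for which $\nu_n\le1/2$.

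\emph{Step 1: estimates for one iteration.} With $\phi$ and $D$ from Lemma \ref{breg}, put
\[
h_n=\phi(x_n),\qquad v_n=\phi(w_n)-h_n,\qquad g_n=\tfrac12\tau_nD(w_n,x_{n+1}).
\]
For a convex combination $\bar z=\sum\lambda_iz_i$ we have $\sum\lambda_i\phi(z_i)-\phi(\bar z)=\sum\lambda_iD(z_i,\bar z)$. Apply this to $x_{n+1}$, a combination of $f(x_n)$, $w_n$ and $Tw_n$. Since $\phi(Tw_n)\le\phi(w_n)$, we get
\begin{equation}\label{one}
h_{n+1}-h_n\le v_n-g_n-\nu_n\big(\phi(w_n)-\phi(f(x_n))\big).
\end{equation}
Also,
\[
\phi(w_n)\ge\psi_n\phi(w_n)+(1-\psi_n)\phi(Tw_n)\ge h_{n+1}+\langle y_n-x_{n+1},\phi'(x_{n+1})\rangle+g_n,
\]
which can be written as
\begin{equation}\label{two}
h_{n+1}-h_n\le v_n-g_n-\frac{\nu_n}{(1-\nu_n)h_{n+1}}\langle x_{n+1}-f(x_n),Jx_{n+1}\rangle.
\end{equation}
The key estimate is that, for an absolute constant $B$,
\begin{equation}\label{key}
v_{n+1}\le\delta_{n+1}(h_{n+1}-h_n)+B\left(\varepsilon_n+\sqrt{\varepsilon_ng_n}\right).
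\end{equation}
To prove it, write $\delta=\delta_{n+1}$ and $D_n=D(x_n,x_{n+1})$. We may assume $\delta>0$. By the definition of $D$,
\[
v_{n+1}=\delta(h_{n+1}-h_n)+\delta D_n+D(w_{n+1},x_{n+1}),
\]
and the last term is at most $K\rho(\beta_n)\le K\varepsilon_n$. Since $\|x_{n+1}-x_n\|\le\beta_n/\delta$, we have $D_n\le K\rho(\beta_n/\delta)$. If $\delta\ge\tau_n$, fact (1) gives $\delta D_n\le K\varepsilon_n$. If $\delta<\tau_n$, fact (2) gives $\delta^2D_n\le KL\tau_n\varepsilon_n$, while the second bound of Lemma \ref{breg} gives $\tau_nD_n\le4g_n+K\varepsilon_n$. Hence $(\delta D_n)^2\le KL\varepsilon_n(4g_n+K\varepsilon_n)$. This proves \eqref{key}.

\emph{Step 2: descent along good indices.} Fix $c>0$. Call $n$ \emph{$c$-good} if $h_{n+1}-h_n\le v_n-g_n-c\nu_n$. We claim that
\begin{equation}\label{run}
h_{m'}\le h_m-\tfrac c4\,\nu[m,m')+o(1)\quad\text{if every $n\in[m,m')$ is $c$-good.}
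\end{equation}
As in \cite{AA}, we use positive parts. Let $s_n=\max\{v_n,0\}$, so that $s_n\le\|e_n\|\to0$, and let $n$ be $c$-good.

Under (E1), \eqref{key} gives $s_{n+1}\le\bar\delta s_n+B(\varepsilon_n+\sqrt{\varepsilon_ng_n})$. With $A=1/(1-\bar\delta)$, it follows that
\[
h_{n+1}+As_{n+1}\le h_n+As_n-c\nu_n+(AB+A^2B^2/4)\varepsilon_n .
\]
Summing and using negligibility, we obtain \eqref{run}.

Under (E2), put $b_n=c\nu_n/4$, so that $\varepsilon_n=o(b_n)$. If $\delta_{n+1}\ge1/2$, then for large $n$
\[
v_{n+1}\le s_n-\tfrac12g_n-2b_n+B(\varepsilon_n+\sqrt{\varepsilon_ng_n})\le s_n-b_n,
\]
and so $s_{n+1}^2\le(s_n-b_n)^2$. If $\delta_{n+1}<1/2$, then $s_{n+1}\le\frac12s_n+B(\varepsilon_n+\sqrt{\varepsilon_ng_n})$, and so $s_{n+1}^2\le\frac12s_n^2+b_n^2+b_ng_n$ for large $n$. In both cases
\[
s_{n+1}^2\le s_n^2-2b_ns_n+3b_n^2+b_ng_n .
\]
Divide by $b_n$ and add $h_{n+1}\le h_n+s_n-g_n-4b_n$. By (R), $s_n(1/b_n-1/b_{n-1})\le1$ for large $n$, so
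\[
h_{n+1}+\frac{s_{n+1}^2}{b_n}\le h_n+\frac{s_n^2}{b_n}-s_n-b_n\le h_n+\frac{s_n^2}{b_{n-1}}-b_n .
\]
Since $s_m^2\le\beta_{m-1}^2\le3\varepsilon_{m-1}=o(b_{m-1})$, summation again gives \eqref{run}.

\emph{Step 3: boundedness.} We have $\phi(w_n)-\phi(f(x_n))\ge(1-\alpha)\|x_n\|-\|e_n\|-\|f(0)\|-1$. By \eqref{one}, there is $R_0$ such that every large $n$ with $\|x_n\|\ge R_0$ is $1$-good. By \eqref{run}, there is $m_0$ such that $h_n\le h_m+1$ whenever $m_0\le m\le n$ and $\|x_k\|\ge R_0$ on $[m,n)$. Given $n\ge m_0$, take the least such $m$. Either $m=m_0$, or $\|x_{m-1}\|<R_0$ and then $\|x_m\|\le R_0+\|e_{m-1}\|+\|f(0)\|$. So $\{x_n\}$ is bounded. Choose $R$ with $\|x_n\|\le R$ and $\|f(x_n)-y_n\|\le R$ for all $n$. Then
\begin{equation}\label{slow}
\|x_{n+1}-y_n\|\le R\nu_n,\qquad\|x_{n+1}\|\le\|x_n\|+\|e_n\|+R\nu_n .
\end{equation}

\emph{Step 4: a small residual makes an index good.} Fix $\eta>0$. Suppose that $\|x_n\|\ge\eta$ and $x_n-Tx_n\to0$ along a subsequence. Along it, $\|x_{n+1}-x_n\|\le R\nu_n+\|e_n\|+\|x_n-Tx_n\|\to0$. We have $\langle x-f(x),Jx\rangle\ge(1-\alpha)\|x\|^2-\langle f(0),Jx\rangle$ for $x\in C$. Hence \eqref{vi}, with $u=f(0)$, and fact (3) give
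\[
\liminf\,\langle x_{n+1}-f(x_n),Jx_{n+1}\rangle\ge(1-\alpha)\eta^2
\]
along the subsequence. In view of \eqref{two}, there are therefore $c,\gamma>0$ such that every large $n$ with $\|x_n\|\ge\eta$ and $\|x_n-Tx_n\|\le\gamma$ is $c$-good.

\emph{Step 5: intervals of bounded $\tau$-mass.} Choose $N\ge1$ and $\theta\in(0,1]$ with $2R/\sqrt{\pi N}+2R\theta<\gamma$. By fact (1), $\beta_n\le s\tau_n+s\varepsilon_n/\rho(s)$ for every $s>0$. Since $s$ may be arbitrarily small,
\begin{equation}\label{short}
\sum_{n\in I}\|e_n\|=o(1)\quad\text{if $\tau(I)\le N+1$ and $\nu(I)\le1$.}
\end{equation}
In case (b), the same holds for $\tilde e_n$. Suppose that $N\le\tau[k,n)\le N+1$ and $\nu[k,n)\le\theta$. Start the Mann sequence of Lemma \ref{csv} at $z_k=x_k$, in the $T$-invariant set $\{x\in C:\|x\|\le R\}$. By \eqref{slow}, $\|x_{j+1}-z_{j+1}\|\le\|x_j-z_j\|+\|e_j\|+R\nu_j$. Thus, for large $k$,
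\begin{equation}\label{res}
\|x_n-Tx_n\|\le2R/\sqrt{\pi N}+2R\theta+o(1)\le\gamma .
\end{equation}

\emph{Step 6: convergence.} Let $\nu[m,m')\le\theta$ and $\|x_n\|>\eta$ on $[m,m']$, with $m$ large. Let $l$ be the first index in $[m,m']$ with $\tau[m,l)\ge N$, and let $l=m'$ if there is none. For each $n\in[l,m')$, \eqref{res} applies with some $k\ge m$, so $n$ is $c$-good. Hence
\begin{equation}\label{tail}
h_{m'}\le h_l-\tfrac c4\,\nu[l,m')+o(1).
\end{equation}
On $[m,l)$ we may use \eqref{short}, and we obtain
\begin{equation}\label{head}
\|x_l\|+\tfrac12(1-\alpha)\eta\,\nu[m,l)\le\|x_m\|+o(1).
\end{equation}
Indeed, in case (a) we have $\nu[m,l)=o(1)$, and we sum \eqref{slow}. In case (b) we have $\tilde x_n\to0$ and $\|x_n-\tilde x_n\|\ge\eta/2$, and we sum \eqref{compare}.

The function $\sqrt{1+s^2}$ is increasing and $1$-Lipschitz, and its slope is bounded away from $0$ on $[\eta,\infty)$. So \eqref{tail} and \eqref{head} give $h_{m'}\le h_m-c'\nu[m,m')+o(1)$ for some $c'>0$. By \eqref{slow} and Lemma \ref{scalar}, $\limsup h_n\le\sqrt{1+\eta^2}$. Since $\eta$ is arbitrary, $x_n\to0$.
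\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item The assumption $w_n\in C$ only ensures that \eqref{alg} is defined, and it is void if $C=X$. In a Hilbert space one can always pass to $TP_C$ and $fP_C$ on $X$.
\item Condition (D2) implies (E3). The gain lies in (E1) and (E2). In a Hilbert space, for example, $\varepsilon_n=\sqrt{\tau_n^2+\beta_n^2}-\tau_n$, so $\varepsilon_n=o(\nu_n)$ means $\beta_n=o(\nu_n+\sqrt{\nu_n\tau_n})$.
\item Any criterion for the convergence of the non-inertial algorithm to $p$, such as that of \cite{KX} for \eqref{kx}, carries over to \eqref{alg} under any of (E1)--(E3).
\end{enumerate}
\end{remark}

In practice one prescribes a cap $\bar\delta>0$ and tolerances $\xi_n>0$, and chooses $\delta_n$ with
\begin{equation}\label{rule}
0\le\delta_n\le\bar\delta,\qquad\delta_n\|x_n-x_{n-1}\|\le\xi_n .
\end{equation}
Call this rule \emph{safe in $X$} if $x_n\to p$ for every nonexpansive $T:X\to X$ with a fixed point, every contraction $f$, all starting points and all choices \eqref{rule}.

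A \emph{gauge} is a function $\Phi(s)=\int_0^s\omega$, where $\omega\not\equiv0$ is continuous, concave and nondecreasing on $[0,\infty)$, and $\omega(0)=0$. It satisfies
\begin{equation}\label{gauge}
\tfrac12s\omega(s)\le\Phi(s)\le s\omega(s),\qquad\omega(cs)\ge c\,\omega(s),\qquad\Phi(cs)\ge c^2\Phi(s)\qquad(0\le c\le1).
\end{equation}
The modulus of every uniformly smooth space is equivalent to a gauge: by facts (1) and (2), the concave function $\omega(s)=\inf_{r>0}(1+s/r)\rho(r)/r$ lies between $\rho(s)/(Ls)$ and $2\rho(s)/s$.

\begin{theorem}\label{exact}
Assume (D1) and (R). Let $\{\psi_n\}$ and $\{\xi_n/\psi_n\}$ be nonincreasing, let $\nu_n=o(\psi_n)$, and put $\psi=\lim\psi_n$.
\begin{enumerate}[(i)]
\item Let $\Phi$ be a gauge, and let $0<\bar\delta\le1$ satisfy
\begin{equation}\label{cap}
(1-\psi)\bar\delta(1+\bar\delta)>\psi(1-\bar\delta)^2,
\end{equation}
which is automatic if $\bar\delta=1$ or $\psi=0$. Then \eqref{rule} is safe in every Banach space with $\rho(s)=O(\Phi(s))$ as $s\to0$ if and only if
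\begin{equation}\label{law}
\psi_n\,\Phi(\xi_n/\psi_n)=o(\nu_n).
\end{equation}
If \eqref{law} fails, there is a counterexample with constant $f$ in a three-dimensional space that depends only on $\Phi$ and is Euclidean for $\Phi(s)=s^2$.
\item Let $\bar\delta>1$ and let $X\ne\{0\}$ be uniformly smooth. Then \eqref{rule} is safe in $X$ if and only if $\xi_n=o(\nu_n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The sequence $\{\xi_n\}$ is nonincreasing, so $\beta_n\le\xi_n$. Also $(1-\psi_0)\psi_n\le\tau_n\le\psi_n$, so $\nu_n=o(\tau_n)$. If \eqref{law} holds, then $\xi_n/\psi_n\to0$, and \eqref{gauge} gives $\varepsilon_n=O(\psi_n\Phi(\xi_n/\psi_n))=o(\nu_n)$. Thus sufficiency follows from Theorem \ref{main}, with (E2) in (i) and (E3) in (ii). Necessity in (i) is proved in Examples 3.1 and 3.2, and necessity in (ii) in Example 3.3.
\end{proof}

\begin{corollary}\label{cor}
Let the parameters be as in Theorem \ref{exact}(i). Then \eqref{rule} is safe
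\begin{enumerate}[(i)]
\item in all Hilbert spaces if and only if $\xi_n=o(\sqrt{\nu_n\psi_n})$;
\item in all $q$-uniformly smooth spaces if and only if $\xi_n=o(\nu_n^{1/q}\psi_n^{1-1/q})$;
\item in all uniformly smooth spaces if and only if $\xi_n=O(\nu_n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i) and (ii), take $\Phi(s)=s^2$ and $\Phi(s)=s^q$. If $\xi_n=O(\nu_n)$, then $\xi_n/\psi_n\to0$, and \eqref{law} holds for every gauge. Otherwise, choose $n_k\to\infty$ such that $c_k=\nu_{n_k}/\xi_{n_k}$ is summable. The gauge with $\omega(s)=\sum_kc_k\min\{1,s\psi_{n_k}/\xi_{n_k}\}$ satisfies $\psi_{n_k}\Phi(\xi_{n_k}/\psi_{n_k})\ge\nu_{n_k}/2$, so it violates \eqref{law}.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item The rule proposed in \cite{TZL} has the cap $(n-1)/(n+\eta-1)$, $\eta\ge3$, and $\xi_n=o(\nu_n)$. Example 3.2 respects this cap for $n\ge1$ if its index $m_0$ is large, so Corollary \ref{cor} gives the exact tolerances for that cap too. For $\nu_n=1/(n+2)$ and constant $\psi_n$, the tolerance $o(1/n)$ becomes $o(n^{-1/q})$.
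\item If $\psi_n=O(\nu_n)$, then $o(\nu_n)$ in (D2) cannot be replaced by any fixed multiple of $\nu_n$. Let $\nu_n,\psi_n\le1/8$, $T=-I$ on $\mathbb R$ and $f=0$, and define $\delta_n\in(0,1/2)$ by $(1-\nu_n)(1-2\psi_n)(1+2\delta_n)=1$. For every $a>0$, the sequence $x_n=(-1)^na$ solves \eqref{alg}, and $|e_n|=2a\delta_n=O(a\nu_n)$.
\end{enumerate}
\end{remark}

\section{Examples}

The examples below complete the proof of Theorem \ref{exact}. In the first two, inertia sustains an oscillation of amplitude about $\xi_n/\psi_n$ in one coordinate. The mapping converts this oscillation into a drift along its fixed point set, which the anchor cannot offset when \eqref{law} fails.

Using (R), fix $M\ge1/\nu_0$ with $1/\nu_{n+1}-1/\nu_n\le M$ for all $n$. Put $L_n=\lfloor1/(2M\nu_n)\rfloor$ and $I_n=[n-L_n,n]$. Since $1/\nu_n\le M(n+1)$ and $1/\nu_k\ge1/\nu_n-M(n-k)$ for $k\le n$, we have
\begin{equation}\label{window}
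n-L_n\to\infty,\qquad L_n\nu_n\to\frac1{2M},\qquad\nu_k\le2\nu_n\ \ (k\in I_n),\qquad\nu(I_n)\le3 .
\end{equation}

\noindent\textbf{Example 3.1} (the space and its mappings).
Normalize the gauge by $\Phi(1)=1$, so that $\omega(1)\le2$ and $\Phi(s)\ge s^2$ on $[0,1]$. Let $X_\Phi$ be the real space $\mathbb C\times\mathbb R$ with unit ball $\{\mathcal N\le1\}$, where $\mathcal N(z,t)=\Phi(|z|)+t^2$. Its norm is nondecreasing in $|z|$ and $|t|$, and lies between $\max\{|z|,|t|\}$ and $|z|+|t|$.

We first show that $\rho=O(\Phi)$. The gradient of $\Phi(|z|)$ is $\omega(|z|)z/|z|$. For $|z|\ge|z'|>0$, its values at $z$ and $z'$ differ by at most
\[
\omega(|z-z'|)+2\omega(|z'|)\min\{1,|z-z'|/|z'|\}\le3\omega(|z-z'|).
\]
Hence $\mathcal N(x+e)\le\mathcal N(x)+\langle e,\nabla\mathcal N(x)\rangle+4\Phi(\|e\|)$ for $\|e\|\le1$. Let $\|x\|=1$, and let $j$ be the multiple of $\nabla\mathcal N(x)$ with $j(x)=1$. By convexity, $\|j\|=1$ and $\|y\|\le\max\{1,\mathcal N(y)\}$ for all $y$. So $\|x+e\|\le1+4\Phi(\|e\|)$ if $j(e)=0$ and $\|e\|\le1$. Any $e$ with $\|e\|\le1/4$ can be written as $j(e)x+e'$ with $j(e')=0$ and $\|e'\|\le2\|e\|$. This gives $\|x\pm e\|\le(1\pm j(e))(1+4\Phi(3\|e\|))$. Therefore $\rho(s)\le36\Phi(s)$ for $s\le1/4$.

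Next, let $S:\mathbb C\to\mathbb C$ and $V:\mathbb C\to[0,1]$ satisfy
\begin{equation}\label{SV}
|S(z)-S(z')|+|V(z)-V(z')|\le|z-z'|.
\end{equation}
Let $\epsilon=1/100$, and let $\bar t$ be the point of $[-1,1]$ nearest to $t$. We claim that
\[
T_{S,V}(z,t)=\big(S(z),\ \bar t+\epsilon\,\Phi(V(z))(1-\bar t)\big)
\]
is nonexpansive on $X_\Phi$. It suffices to consider $(z,t)$ and $(z',t')$ at distance $d>0$, with $t,t'\in[-1,1]$ and $v:=V(z)\ge V(z')$. Put $\sigma=|z-z'|/d$, $\theta=|t-t'|/d$ and $b=(v-V(z'))/d$. Then $\Phi(\sigma)+\theta^2=1$ and $b\le\sigma\le1$. After division by $d$, the first coordinates of the images differ by at most $\sigma-b$, and $\Phi(\sigma-b)\le\Phi(\sigma)-\Phi(b)$. The second coordinates differ by at most $\theta'=(1-\epsilon\Phi(v))\theta+2\epsilon\omega(v)b$, and
\[
\theta'^2\le\theta^2-\epsilon\Phi(v)\theta^2+4\epsilon\omega(v)b\theta+16\epsilon^2\Phi(b).
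\]
If $b\le v\theta/8$, then $4\omega(v)b\theta\le\Phi(v)\theta^2$ by \eqref{gauge}. Otherwise $\omega(v)\theta\le8\omega(b)$, and $4\omega(v)b\theta\le64\Phi(b)$. In both cases $\theta'^2\le\theta^2+\Phi(b)$. So $\Phi(\sigma-b)+\theta'^2\le1$, which proves the claim.

\medskip
\noindent\textbf{Example 3.2} (necessity of \eqref{law}).
Suppose that \eqref{law} fails. Fix $\delta\in(0,1)$ with $\delta\le\bar\delta$ such that \eqref{cap} holds for $\delta$. Put $\eta=\psi/2$ if $\psi>0$, and $\eta=1/40$ if $\psi=0$. By \eqref{gauge} and continuity, there are $c>0$, $n_k\to\infty$ and $0<\sigma_k\le\eta\xi_{n_k}/\psi_{n_k}$ such that, with $\lambda_k=\psi_{n_k}$,
\begin{equation}\label{levels}
\lambda_k\Phi(\sigma_k)=c\,\nu_{n_k};\qquad\psi_n\ge\lambda_k\quad\text{and}\quad\xi_n\ge\psi_n\sigma_k/\eta\quad\text{for }n\le n_k .
\end{equation}
Since $\nu_n=o(\psi_n)$, we have $\sigma_k\to0$, and we may assume $\sigma_k\le1$.

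We take $f=0$ and a nonexpansive mapping $T(z,t)=(S(z),\bar t+F(z)(1-\bar t))$ on $X_\Phi$ with $F\ge0$ and $T0=0$, so that $p=0$. We start at $x_{-1}=x_0=(z_0,0)$. For a large index $m_0$, we set
\[
\delta_n=0\quad(n\le m_0),\qquad\delta_n=\min\{\delta,\ \xi_n/\|x_n-x_{n-1}\|\}\quad(n>m_0).
\]
Write $x_n=(z_n,t_n)$, $w_n=(\tilde z_n,\tilde t_n)$ and $a_n=t_n-t_{n-1}$. Below, $K$ denotes positive constants independent of $n$ and $k$. We shall choose $T$, $z_0$, $m_0$, numbers $\Lambda_n>0$ and constants $\kappa\in(0,1)$, $c_0>0$ such that, for all $n>m_0$ and all $k$:
\begin{enumerate}[(P1)]
\item $\Lambda_{n+1}\ge\kappa\Lambda_n$;
\item $\Lambda_{n+1}\ge e^{c_0\lambda_k}\Lambda_n$ if $n\le n_k$, $\Lambda_n\le\sigma_k$ and $|a_n|\le\sigma_k$;
\item $F(\tilde z_n)\le K\lambda_k\Phi(\sigma_k)$ if $\Lambda_n\le\sigma_k$, and $F(\tilde z_n)\ge\lambda_k\Phi(\sigma_k)/K$ if $\Lambda_n\ge\kappa\sigma_k$.
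\end{enumerate}

\emph{These properties exclude $x_n\to0$.} Suppose that $x_n\to0$, so that $w_n\to0$. For large $n$,
\[
a_{n+1}=\delta_na_n+F_n-\nu_n't_{n+1},\qquad\nu_n'=\frac{\nu_n}{1-\nu_n},\qquad F_n=(1-\psi_n)(1-\tilde t_n)F(\tilde z_n),
\]
and $F_n$ is comparable to $F(\tilde z_n)$. As in \cite{AC}, use the weights $\chi_n=1+\delta_n+\delta_n\delta_{n+1}+\cdots\in[1,1/(1-\delta)]$. The sequence $b_n=t_n+(\chi_n-1)a_n$ tends to $0$ and satisfies
\[
b_{n+1}=b_n+\chi_{n+1}(F_n-\nu_n't_{n+1}).
\]
Summing shows that $\{F_n\}$ is negligible. Substituting $t_{n+1}=b_{n+1}-(\chi_{n+1}-1)a_{n+1}$, we also get
\[
|b_{n+1}|+\nu_n'|t_{n+1}|\le|b_n|+KF_n+K\nu_n'|a_{n+1}|.
\]
Add $|a_{n+1}|\le\delta|a_n|+F_n+\nu_n'|t_{n+1}|$ and sum. Since $\delta<1$ and $\nu_n'\to0$, there is $m_1>m_0$ such that all these relations hold for $n\ge m_1$ and
\begin{equation}\label{var}
\sum_{n\in I}|a_n|\le K\Big(1+\sum_{n\in I}F_n\Big)\quad\text{for every interval }I\subset[m_1,\infty).
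\end{equation}
Fix a large $k$, and write $\sigma=\sigma_k$, $\lambda=\lambda_k$ and $\ell_n=\max\{0,\log(\kappa\sigma/\Lambda_n)\}$. Then $\ell_{m_1}=0$. If $\ell_{n+1}>0$, then $\Lambda_n<\sigma$ by (P1). Using (P2) when $|a_n|\le\sigma$ and (P1) otherwise, we find
\begin{equation}\label{debt}
\ell_{n+1}\le\ell_n+K|a_n|/\sigma-c_0\lambda\,\mathbf 1_{\{\ell_{n+1}>0\}}\qquad(m_1\le n\le n_k).
\end{equation}
For $m\in[m_1,n_k]$, let $m'\le m$ be the last index with $\ell_{m'}=0$. Sum \eqref{debt} over $[m',m)$, and use \eqref{var} and (P3). Since $\Phi(\sigma)/\sigma\to0$, this gives, for large $k$,
\[
\ell_m\le\frac K\sigma+\lambda(m-m')\Big(\frac{K\Phi(\sigma)}\sigma-c_0\Big)\le\frac K\sigma .
\]
Now sum \eqref{debt} over $I_{n_k}$. By \eqref{window}, \eqref{var} and the negligibility of $\{F_n\}$, at most $K/(\lambda\sigma)$ indices $n\in I_{n_k}$ have $\ell_{n+1}>0$. This number is $o(L_{n_k})$, because $L_{n_k}$ is comparable to $1/(\lambda\Phi(\sigma))$ by \eqref{window} and \eqref{levels}. At the other indices, $F_{n+1}\ge\lambda\Phi(\sigma)/K$ by (P3). Hence $\sum_{n\in I_{n_k}}F_{n+1}$ stays away from $0$, which contradicts negligibility.

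\emph{Construction for $\psi>0$.} For complex $\zeta$ near $1$, put
\[
\mu=\frac{\zeta^2}{(1+\delta)\zeta-\delta},\qquad\mu_*=\frac{\mu-\psi}{1-\psi},\qquad\zeta'=\frac{\delta\mu}\zeta .
\]
Then $\zeta+\zeta'=(1+\delta)\mu$ and $\zeta\zeta'=\delta\mu$. If $|\zeta|=1$, we have $|\mu|^{-2}=1+\delta(1+\delta)|\zeta-1|^2$ and $|1-\mu|=|\mu||\zeta-1||\zeta-\delta|$. Therefore
\[
(1-\psi)(|\mu_*|^2-1)=|\mu|^2+\frac{\psi|1-\mu|^2}{1-\psi}-1=|\mu|^2|\zeta-1|^2\Big(\frac{\psi|\zeta-\delta|^2}{1-\psi}-\delta(1+\delta)\Big).
\]
By \eqref{cap}, this is negative for $\zeta\ne1$ near $1$ on the unit circle. By continuity, there are points $\zeta$ arbitrarily near $1$ with $|\zeta|>1$ and $|\mu_*|<1$. Let $r=(1-\delta)/2$, and fix such a point so near $1$ that
\begin{equation}\label{open}
\operatorname{Re}\mu_*>0,\qquad|\zeta'|<1,\qquad|1-\zeta'|-r|\zeta'|>r,\qquad\max_{|y|\le\delta r}\Big|1-\frac1{\mu(1+y)}\Big|<r .
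\end{equation}
This is possible because these strict inequalities hold at $\zeta=1$.

Take $z_0=1$ and $T=T_{S,V}$, with $S(z)=\mu_*z$ and $V(z)=(1-|\mu_*|)\min\{|z|,1\}$. Then $z_{n+1}=\mu_n\tilde z_n$, where $\mu_n=(1-\nu_n)(\psi_n+(1-\psi_n)\mu_*)$ is nonzero and tends to $\mu$. For large $m_0$, induction using the last inequality of \eqref{open} gives $z_n\ne0$ and $|z_n-z_{n-1}|\le r|z_n|$ for $n>m_0$. Put $\Lambda_n=|z_n-\zeta'z_{n-1}|$. Then
\[
r|z_n|\le\Lambda_n\le3|z_n|,\qquad\tfrac12|z_n|\le|\tilde z_n|\le2|z_n|,\qquad|z_{n+1}|\ge\tfrac12|z_n|.
\]
This gives (P1) with $\kappa=r/6$. It also gives (P3), by \eqref{gauge} and $\psi\le\lambda_k\le1$. Under the assumptions of (P2), $\|x_n-x_{n-1}\|\le2\sigma_k\le\xi_n$ by \eqref{levels}. So $\delta_n=\delta$ and
\[
z_{n+1}-\zeta'z_n=\zeta(z_n-\zeta'z_{n-1})+(\mu_n-\mu)\tilde z_n .
\]
For large $m_0$, this proves (P2) with $c_0=\frac12\log|\zeta|$.

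\emph{Construction for $\psi=0$.} Passing to a subsequence, we may assume that $\lambda_1\le1/8$, $\lambda_{k+1}\le\lambda_k/2$ and $\sigma_{k+1}\le\sigma_k/16$ for $k\ge1$. With $s=\operatorname{Re}z$, put
\[
V_k(z)=\min\{\max\{|s|-\sigma_k/4,0\},\sigma_k\},\qquad S_k(z)=-s+\operatorname{sgn}(s)V_k(z).
\]
These continuous piecewise linear functions of $s$ satisfy $|S_k'|+|V_k'|=1$, so \eqref{SV} holds. Let $T$ be the convex combination
\[
T=\sum_{k\ge1}\lambda_kT_{S_k,V_k}+\Big(1-\sum_{k\ge1}\lambda_k\Big)T_{-\operatorname{Re},\,0},
\]
which is nonexpansive. Here $F=\epsilon\sum_k\lambda_k\Phi(V_k)$. For real $z\ne0$ we have $S(z)=-(1-\Gamma(z))z$, where $\Gamma(z)=\sum_k\lambda_kV_k(z)/|z|\in(0,1/4]$. If $|z|\le4\sigma_k$, then $V_j(z)=0$ for $j<k$. Thus, for real $z\ne0$,
\begin{equation}\label{GF}
\begin{gathered}
\Gamma(z)\le2\lambda_k\quad\text{and}\quad F(z)\le2\epsilon\lambda_k\Phi(\sigma_k)\qquad\text{if }|z|\le4\sigma_k,\\
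F(z)\ge\epsilon\lambda_k\Phi(\sigma_k)/16\qquad\text{if }|z|\ge\sigma_k/2 .
\end{gathered}
\end{equation}
For real $z_0$, the first coordinate obeys
\[
z_{n+1}=-(1-\nu_n)\big(1-2\psi_n-(1-\psi_n)\Gamma(\tilde z_n)\big)\tilde z_n .
\]
Choose $m_0$ with $\nu_n\le\psi_n\le\delta/100$ for $n\ge m_0$. Since $\Gamma(z)>0$ and $\Gamma(z)\to0$ as $z\to0$, a sufficiently small $z_0>0$ gives $z_{m_0}\ne0$. From then on the signs of $z_n$ alternate, and $|z_{n+1}|\ge\frac12|\tilde z_n|\ge\frac12|z_n|$. Hence, for $n>m_0$,
\[
|z_n-z_{n-1}|\le3|z_n|,\qquad(1+\delta_n)|z_n|\le|\tilde z_n|\le4|z_n| .
\]
With $\Lambda_n=|z_n|$ and $\kappa=1/2$, we obtain (P1), and (P3) follows from \eqref{GF}. Under the assumptions of (P2), $\|x_n-x_{n-1}\|\le4\sigma_k$, so $\delta_n\ge10\psi_n$ by \eqref{levels}. Moreover $\Gamma(\tilde z_n)\le2\lambda_k\le2\psi_n$. Therefore
\[
|z_{n+1}|\ge(1-5\psi_n)(1+10\psi_n)|z_n|\ge e^{\psi_n}|z_n|\ge e^{\lambda_k}|z_n|,
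\]
which is (P2) with $c_0=1$. This completes the proof of Theorem \ref{exact}(i).

\medskip
\noindent\textbf{Example 3.3} (caps above $1$).
Let $\bar\delta>1$, and suppose that $\xi_N\ge c\nu_N$ for some $c>0$ and infinitely many $N$. Take $T=I$ and $f=0$, and work on a line of $X$, identified with $\mathbb R$. Then $p=0$, and $a_n=x_n-x_{n-1}$ satisfies
\[
a_{n+1}=(1-\nu_n)\delta_na_n-\nu_nx_n .
\]
Choose $\gamma\in(0,1/\bar\delta)$ with $(1-2\gamma)\bar\delta>1$, and an integer $j\ge1$ with $\gamma((1-\gamma)\bar\delta)^{j-1}\ge1$. Starting from $x_0=1$ with $\delta_n=0$, we reach an index $m$ such that $x_m\ne0$ and $\nu_n\le\gamma/j$ for all $n\ge m$. We show that from any such $m$ we can reach an index $n>m$ with $|x_n|\ge\gamma c/(8M)$, while obeying \eqref{rule}. Repeating this gives $x_n\not\to0$.

Take $N$ large, with $v:=c\nu_N\le\xi_N$, $\gamma v<\nu_m|x_m|$ and $N-L_N>m$. Call $n\in[m,N]$ a \emph{turn} if $n=m$, or if $a_nx_n>0$ and $\nu_n|x_n|>\gamma v$. Set $\delta_n=0$ at turns, and $\delta_n=\min\{\bar\delta,v/|a_n|\}$ otherwise. Since $v\le\xi_N\le\xi_n$, \eqref{rule} holds.

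At a turn, $|x_n|>jv$, and the next step is directed toward $0$ and is longer than $\gamma v$. While the steps are directed toward $0$ and are shorter than $v/\bar\delta$, their lengths grow by a factor of at least $(1-\gamma)\bar\delta$. So a step of length at least $v/\bar\delta$ occurs within $j$ steps, and the earlier steps do not reach $0$. From then until the next turn, $a_{n+1}\operatorname{sgn}(a_n)\ge(1-2\gamma)v\ge v/\bar\delta$. Thus all steps have length at least $\gamma v$, and the direction changes only at turns.

If $I_N$ contains a turn $n$, then $|x_n|>\gamma c/2$ by \eqref{window}. Otherwise $|x_N-x_{N-L_N}|\ge\gamma vL_N\ge\gamma c/(4M)$. In both cases $|x_n|\ge\gamma c/(8M)$ for some $n\in I_N$. This completes the proof of Theorem \ref{exact}(ii).

\section{Conclusions}

For the inertial Mann Halpern and viscosity algorithms with inertial parameters in $[0,1]$, the quantity to compare with the anchor weight is $\tau_n\rho(\xi_n/\tau_n)$. Under the resulting conditions, inertia does not affect strong convergence to $p$, in any uniformly smooth space and for any Mann weights. For the regular monotone parameters of Theorem \ref{exact}, the condition is necessary for every modulus of smoothness, and the linear condition (D2) becomes necessary once the cap exceeds $1$. We make no claim of necessity for irregular parameter sequences, for $\psi_n\to1$, or for caps that violate \eqref{cap}.

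\end{document}
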